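# Minimax exponents and a root-n threshold for prediction intervals in state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction interval for a hidden state needs the distribution of a predictive root that is never observed. Zhang, Wang and Politis estimated this distribution consistently by deconvolving residuals. We ask how accurately it can be estimated when the measurement noise is normal and the state noise is a normal vector plus an unknown rougher component. In every dimension, the minimax error is $n^{-\min(1,\kappa)/2+o(1)}$, where $\kappa$ compares the normal part of the root with Kolmogorov's interpolation error of the residual noise. When $\kappa>1$ the error is of exact order $n^{-1/2}$. One estimator attains these rates without knowing the state transition matrix or any covariance matrix. For a scalar model with coefficient $a$ and no normal part in the state noise, the threshold for the predictor of Zhang, Wang and Politis is $|a|=1/\sqrt2$.

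## 1 Introduction

In a linear state space model with normal noises, the Kalman filter gives both a predictor and an exact prediction interval. If the distribution of the state noise is unknown, the width of the interval must be learned from data in which the state never appears. Zhang, Wang and Politis [17] treated this as a deconvolution problem and proved consistency. They gave no rates for their intervals, but saw in simulations that the density of the predictive root was easier to estimate than that of the state noise.

For independent observations, deconvolution of normal errors is well understood. The rates are logarithmic under finite smoothness (Fan [8]) and faster for super smooth densities (Comte et al. [6]). Recently Kim and Sen [11] obtained the minimax polynomial exponent for a signal with a normal component of unknown size, together with coverage sets whose coverage error decays polynomially.

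For dependent signals, Comte et al. [5] and Kulik [13] gave conditions under which the rates of the independent case persist. Lacour [14] estimated the transition density of a hidden chain, and Dedecker et al. [7] estimated the parameters of a hidden autoregression. Gassiat et al. [9] used dependence to identify an unknown noise distribution. Without measurement noise, Schick and Wefelmeyer [16] estimated the density of a linear process at rate $n^{-1/2}$.

We are interested in a question raised by the form of the estimator in [17], which divides by two copies of the characteristic function of the measurement noise. How much noise really has to be removed? The following example suggests that it can be less than one copy.

**Example 1.** Let $X_{j+1}=aX_j+\epsilon_{j+1}$ and $Y_j=X_j+\eta_j$, with $0<|a|<1$ and $\eta_j\sim\mathcal N(0,1)$. Suppose the characteristic function $\varphi_\epsilon$ has no zeros and decays polynomially. The predictive root is $X_{j+1}-aY_j=\epsilon_{j+1}-a\eta_j$, whose normal part has variance $a^2$. The residual $W_j=Y_j-aY_{j-1}$ has a normal part of variance $1+a^2$, so passing from the residual to the root is severely ill-posed. However,
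$$
\sum_{k\in\mathbf Z}a^{|k|}W_{j-k}=\sum_{k\in\mathbf Z}a^{|k|}\epsilon_{j-k}+(1-a^2)\sum_{k\ge0}a^k\eta_{j+k}
$$
has characteristic function $e^{-(1-a^2)t^2/2}\varphi_\epsilon(t)\prod_{k\ge1}\varphi_\epsilon(a^kt)^2$. The normal variance has dropped to $1-a^2$. The extra factors are unknown, but they sit at lower frequencies and can be estimated first. If $a^2>1-a^2$, the root is smoother than this statistic and the ill-posedness disappears.

In this paper, we turn this observation into an estimator and prove that no method has a better exponent. The results cover the intervals of [17], intervals around steady-state Kalman predictors, and the densities of the state and the state noise when these have a non-singular normal part. To our knowledge, neither the exponent nor the threshold has appeared before.

Section 2 gives the setting. Section 3 presents the estimator with its upper and lower bounds, and section 4 treats prediction intervals. Section 5 evaluates the exponents in examples and section 6 concludes. Proofs are in the appendix.

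## 2 Preliminary

We observe $Y_1,\dots,Y_n$ from the stationary solution of
$$
X_{j+1}=AX_j+\epsilon_{j+1},\qquad Y_j=BX_j+\eta_j,\qquad j\in\mathbf Z,\tag{1}
$$
where all vectors lie in $\mathbf R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|t\|_M^2=t^TMt$ and $A^{kT}=(A^k)^T$. The symbols $\succ,\succeq$ refer to the positive definite order. The Fourier transform is $\mathcal Ff(t)=\int f(x)e^{it^Tx}dx$, convolution is $\star$, and $\varphi_V$ is the characteristic function of a random vector or distribution $V$.

Our target is the distribution of
$$
R=\sum_{k\ge0}D^k(\epsilon_{-k}+\upsilon_k),\tag{2}
$$
where the $\upsilon_k$ are i.i.d. $\mathcal N(0,N)$ and independent of the state noise. The choice $(D,N)=(0,0)$ gives the state noise, $(A,0)$ gives the state, and section 4 shows that predictive roots also have this form. Let $f_R$ be the density of $R$ and $\Phi(x)=Prob(\|R\|_\infty\le x)$.

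**Assumptions**

1). $A$ is non-singular with spectral radius less than 1, and $B$ is known and non-singular. We have $\eta_j\sim\mathcal N(0,\Pi)$ with $\Pi\succ0$, and $\epsilon_j=\omega_j+J_j$ with $\omega_j\sim\mathcal N(0,Q)$ and $Q\succeq0$. The sequences $(\eta_j),(\omega_j),(J_j)$ are i.i.d. and mutually independent. We put $P=B^{-1}\Pi (B^{-1})^T$.

2). For some $0<\gamma<2$ and $L>0$, the distribution $F$ of $J_1$ belongs to the class $\mathcal P(\gamma,L)$ defined by
$$
\mathbf EJ_1=0,\quad \mathbf E|J_1|^4\le L,\quad Q+\mathbf EJ_1J_1^T\succeq I/L,\quad |\varphi_J(t)|\ge e^{-L|t|^\gamma}\ \text{ for all }t.
$$

3). $D$ and $N\succeq0$ are known functions of $(A,P)$, Lipschitz near the true value. At that value, $D$ has spectral radius less than 1 and $Q+N\succ0$.

None of $A,\Pi,Q,F,\gamma,L$ is assumed known. Constants $c,C>0$ may change from line to line. They may depend on the fixed matrices and parameters, but not on $n$, $t$ or $F$.

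**Remark 1.** Assumption 2) does not require a density. For suitable $\gamma$ and $L$, it covers Laplace distributions, differences of independent gamma variables as in [17], and Student distributions with more than four degrees of freedom. It also covers every centered, non-degenerate, infinitely divisible state noise whose Lévy measure integrates $|x|^\gamma+|x|^4$. It excludes characteristic functions with real zeros.

Put $Z_j=B^{-1}Y_j$ and $\tau_j=B^{-1}\eta_j$. The residuals are
$$
W_j=Z_j-AZ_{j-1}=J_j+\xi_j,\qquad \xi_j=\omega_j+\tau_j-A\tau_{j-1}.
$$
The normal sequence $\xi$ has covariance generating function
$$
S(z)=\sum_k(\mathbf E\xi_k\xi_0^T)z^{-k}=Q+(I-Az^{-1})P(I-A^Tz),
$$
which is positive definite for $|z|=1$. Define
$$
\Gamma_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{iku}S(e^{iu})^{-1}du,\qquad H=\Gamma_0^{-1},\qquad K_k=H\Gamma_k,\qquad \zeta_j=\sum_{k\in\mathbf Z}K_k\xi_{j-k}.\tag{3}
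$$
These matrices are real, $\Gamma_{-k}=\Gamma_k^T$ and $K_0=I$. The first part of the next lemma is Kolmogorov's interpolation formula (see [15]).

**Lemma 1.** *Suppose $A$ has spectral radius less than 1, $P\succ0$ and $Q\succeq0$. Then there is $0<\rho<1$ such that the following hold.*

1. *$\zeta_j\sim\mathcal N(0,H)$, and $\zeta_j$ is independent of $(\xi_l)_{l\ne j}$.*
2. *The correlation between a linear form in $\zeta_k$ and a linear form in $\zeta_0$ is at most $\rho^{|k|}$, and $\|K_k^Tt\|_H\le\rho^{|k|}\|t\|_H$ for all $k$ and $t$.*
3. *Let $K_k'$ be computed from $(A',P',Q')$. As $(A',P',Q')\to(A,P,Q)$, we have $\sum_k\|K'_k-K_k\|\to0$, and eventually $\|K_k'^Tt\|_H\le\rho^{|k|}\|t\|_H$ for all $k$ and $t$.*

The covariance matrix of the normal part of $R$, and the number that governs all our rates, are
$$
M=\sum_{k\ge0}D^k(Q+N)D^{kT},\qquad \kappa=\min_{t\ne0}\frac{\|t\|_M^2}{\|t\|_H^2}=\lambda_{\min}(H^{-1}M).\tag{4}
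$$

## 3 Semi-parametric estimation and its limits

Algorithm 1 follows example 1, with $K_k$ in place of $a^{|k|}$. Several ingredients are borrowed. The estimator $\widehat A$ is that of [17], and reading a normal variance from the tail of a characteristic function follows Butucea and Matias [4]. Up to normalization, $\sum_kK_kW_{j-k}$ is an auxiliary residual in the sense of Harvey and Koopman [10], here computed from the normal part of the model alone. Recovering a characteristic function from that of a linear form appears in Belomestny [2], and step 3 uses the convolution structure as in [16].

**Algorithm 1 (Estimating $f_R$).** Set $m=\lfloor n/3\rfloor$, $\ell=\lceil\log n\rceil$, $b_n=(\log n)^{1/4}$ and $\delta_n=1/\log\log n$.

*Step 1: pilot estimates from $Y_1,\dots,Y_m$.* Put
$$
\widehat C_k=\frac1{m-2}\sum_{j=1}^{m-2}Z_{j+k}Z_j^T\quad(k=0,1,2),\qquad \widehat\varphi_Z(t)=\frac1m\sum_{j=1}^me^{it^TZ_j}.
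$$
Let $\widehat A=\widehat C_2\widehat C_1^{-1}$, and let $\widehat P$ be the symmetric part of $\widehat C_0-\widehat A^{-1}\widehat C_1$. With $e_1,\dots,e_d$ the standard basis, define
$$
\widehat\Xi_{kl}=\frac1{2b_n^2}\log\frac{|\widehat\varphi_Z(b_n(e_k-e_l))|}{|\widehat\varphi_Z(b_n(e_k+e_l))|}.
$$
Let $\widehat Q$ be the positive semi-definite part of $(\widehat\Xi-\widehat P)-\widehat A(\widehat\Xi-\widehat P)\widehat A^T$. Obtain $\widehat K_k,\widehat D,\widehat N$ by substituting these estimates.

*Step 2: recursion over frequencies, from $Y_{m+1},\dots,Y_{2m}$.* Put $\ell(t)=0$ if $|t|\le1$ and $\ell(t)=\ell$ otherwise. Let $t_k=\widehat K_k^Tt$ for $|k|\le\ell(t)$ and $t_k=0$ for other $k$. With $\mathcal I=\{m+\ell+2,\dots,2m-\ell\}$, define
$$
\widehat\psi(t)=\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\exp\Big(i\sum_kt_k^T(Z_{j-k}-\widehat AZ_{j-k-1})\Big),
$$
$$
\widehat\varphi_\epsilon(t)=\frac{\widehat\psi(t)\exp\big(\frac12\sum_k\|t_k-\widehat A^Tt_{k-1}\|_{\widehat P}^2\big)}{\prod_{0<|k|\le\ell(t)}\widehat\varphi_\epsilon(t_k)},\tag{5}
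$$
with the convention $1/0=0$. The recursion terminates by lemma 1.2 applied to $(\widehat A,\widehat P,\widehat Q)$.

*Step 3: inversion.* Put $\widehat M=\sum_{k=0}^n\widehat D^k(\widehat Q+\widehat N)\widehat D^{kT}$ and
$$
\widetilde\varphi_R(t)=\prod_{k=0}^n\widehat\varphi_\epsilon(\widehat D^{kT}t)\exp\big(-\tfrac12\|\widehat D^{kT}t\|_{\widehat N}^2\big).
$$
Let $\widehat\varphi_R(t)$ be the point nearest to $\widetilde\varphi_R(t)$ in the complex disc with center 0 and radius $\exp(-\frac12(1-\delta_n)\|t\|^2_{\widehat M})$. Output $\widehat f_R=\max(\Re\,\mathcal F^{-1}\widehat\varphi_R,0)$.

We output $\widehat f_R=0$ if a step is undefined, if $\widehat A$ has spectral radius at least 1, or if $\widehat P$ or $\widehat M$ is not positive definite.

**Theorem 1.** *Suppose assumptions 1) to 3). For every $0<p\le1$ with $p<\kappa$,*
$$
\sup_{F\in\mathcal P(\gamma,L)}\mathbf E\min\big(1,\|\widehat f_R-f_R\|_{L_2}\big)\le Cn^{-p/2}.
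$$
*In particular, the error is $O(n^{-1/2})$ when $\kappa>1$.*

The lower bound holds locally, around every member of the class. For $0<\varsigma\le1/4$, let $\mathcal U(F,\varsigma)$ consist of the distributions $F\star\nu$, where $\nu$ is a centered probability measure with $\nu(\mathbf R^d\setminus\{0\})+\int|x|^4d\nu\le\varsigma$. Since $1-\cos y\le2\min(1,|y|^\gamma)$, such a measure satisfies
$$
|\varphi_\nu(t)|\ge1-2\varsigma\min(1,|t|^\gamma)\ge e^{-4\varsigma|t|^\gamma}.\tag{6}
$$
Hence, for any $L'>L$, we have $\mathcal U(F,\varsigma)\subset\mathcal P(\gamma,L')$ once $\varsigma$ is small.

**Theorem 2.** *Suppose assumptions 1) to 3), and fix $F\in\mathcal P(\gamma,L)$, $0<\varsigma\le1/4$ and $0<\alpha<1$. If $p>\kappa$ or $p=1$, then for all large $n$,*
$$
\inf_{\widetilde f}\sup_{\mathcal U(F,\varsigma)}\mathbf E\min\big(1,\|\widetilde f-f_R\|_{L_2}\big)\ge cn^{-p/2},\qquad
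\inf_{\widetilde x}\sup_{\mathcal U(F,\varsigma)}\mathbf E\big|\Phi(\widetilde x)-(1-\alpha)\big|\ge cn^{-p/2}.
$$
*The infima run over all estimators based on $Y_1,\dots,Y_n$, including those that know $A,\Pi,Q$ and the center $F$.*

Thus the minimax exponent is $\frac12\min(1,\kappa)$, and not knowing the matrices does not change it.

**Remark 2.** The estimator in [17] uses only the marginal distribution of the residuals, whose normal part has covariance $H_0=Q+P+APA^T$. For an independent sample from that marginal distribution, the proof of theorem 2 applies with $\zeta_j=\xi_j$ and $H=H_0$. No method can then exceed the exponent $\frac12\min(1,\kappa_0)$, where $\kappa_0=\lambda_{\min}(H_0^{-1}M)$.

We always have $\kappa>\kappa_0$. Indeed, $\|t\|_H^2$ is the variance of $t^T\xi_0$ given all other $\xi_j$, and $\mathbf E(t^T\xi_0)\xi_{-1}^T=-t^TAP\ne0$ for $t\neq0$, so $H\prec H_0$. Whenever $\kappa_0<1$, algorithm 1 therefore gains a power of $n$ over the best rate available from independent residuals.

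## 4 Prediction intervals in state space models

Let the gain $G$ be a known, locally Lipschitz function of $(A,P)$, and put $D=A-GB$ and $N=G\Pi G^T$. From (1), $X_{j+1}=DX_j+GY_j+\epsilon_{j+1}-G\eta_j$. Under assumption 3), the predictive root is
$$
X_{n+1}-\sum_{k\ge0}D^kGY_{n-k}=\sum_{k\ge0}D^k(\epsilon_{n+1-k}-G\eta_{n-k}),\tag{7}
$$
which has the distribution (2). The gain $G=AB^{-1}$ gives the predictor $AB^{-1}Y_n$ of [17]. A steady-state Kalman gain for a fixed working covariance matrix is another choice.

With $\widehat G=G(\widehat A,\widehat P)$, define
$$
\widehat X_{n+1}=\sum_{k=0}^{n-1}\widehat D^k\widehat GY_{n-k},\qquad \widehat x=\inf\Big\{x\ge0:\int_{\|y\|_\infty\le x}\widehat f_R(y)dy\ge1-\alpha\Big\}.
$$
Here $\inf\emptyset=\infty$, and $\widehat X_{n+1}=0$ if $\widehat G$ is undefined. Our prediction interval is $\|X_{n+1}-\widehat X_{n+1}\|_\infty\le\widehat x$.

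Unconditional coverage alone cannot measure accuracy, because reporting $\mathbf R^d$ with probability $1-\alpha$ and the empty set otherwise makes it exact. We use a stronger criterion.

**Definition 1 (Calibration error).** For a half-width $\widetilde x$ computed from $Y_1,\dots,Y_{2m}$, put
$$
\mathrm{Err}(\widetilde x)=\mathbf E\Big|Prob\big(\|X_{n+1}-\widehat X_{n+1}\|_\infty\le\widetilde x\ \big|\ Y_1,\dots,Y_{2m}\big)-(1-\alpha)\Big|.
$$
This is an upper bound for the unconditional coverage error studied in [17].

**Theorem 3.** *Suppose assumptions 1) to 3), with $D$ and $N$ as above.*

1. *For every $0<p\le1$ with $p<\kappa$, we have $\sup_{\mathcal P(\gamma,L)}\mathrm{Err}(\widehat x)\le Cn^{-p/2}$.*
2. *If $\kappa<p<1$, then $\inf_{\widetilde x}\sup_{\mathcal U(F,\varsigma)}\mathrm{Err}(\widetilde x)\ge cn^{-p/2}$ for every $F$ and $\varsigma$ as in theorem 2 and all large $n$.*

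**Corollary 1.** *Suppose assumptions 1) and 2), and consider the predictor $\widehat AB^{-1}Y_n$. Calibration error $O(n^{-1/2})$ is attained if $\kappa>1$. If $\kappa<1$, it cannot be attained uniformly on any $\mathcal U(F,\varsigma)$. Moreover:*

1. *If $d=1$, $A=a$ and $q=Q/P$, then*
$$
\kappa=\frac{a^2+q}{\sqrt{(1+a^2+q)^2-4a^2}},\qquad\text{and}\qquad\kappa>1\iff a^2>\tfrac12+q.
$$
2. *If $Q=0$, then $H^{-1}$ is the observability Gramian $\mathcal O=\sum_{k\ge0}A^{kT}B^T\Pi^{-1}BA^k$, and*
$$
\kappa=\lambda_{\min}(P\mathcal O)-1,\qquad\text{so}\qquad\kappa>1\iff\mathcal O\succ2B^T\Pi^{-1}B.
$$

For this predictor $M=H_0-P$, so $\kappa_0<1$ in every model. The root-n regime is therefore due entirely to the dependence between residuals.

## 5 Numerical examples

We take $d=B=\Pi=1$, so that $H=\sqrt{(1+a^2+q)^2-4a^2}$ and $H_0=1+a^2+q$. Table 1 lists the exponent $s$ in the rate $n^{-s+o(1)}$. The entries are computed from (4), not simulated. The last four rows correspond to the simulation model (S1) of [17], with the Kalman gain computed for state noise variance 1.

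**Table 1.** Minimax exponents and the benchmark of remark 2.

| $a$ | $q$ | Target | $M$ | $H$ | Independent residuals | Minimax |
|---|---|---|---|---|---|---|
| 0.5 | 0 | root of $aY_n$ | 0.250 | 0.750 | 0.100 | 0.167 |
| 0.8 | 0 | root of $aY_n$ | 0.640 | 0.360 | 0.195 | 1/2 |
| 0.8 | 0.1 | root of $aY_n$ | 0.740 | 0.684 | 0.213 | 1/2 |
| 0.8 | 1 | root of $aY_n$ | 1.640 | 2.100 | 0.311 | 0.390 |
| 0.8 | 1 | Kalman root | 1.370 | 2.100 | 0.259 | 0.326 |
| 0.8 | 1 | state noise | 1.000 | 2.100 | 0.189 | 0.238 |
| 0.8 | 1 | state | 2.778 | 2.100 | 1/2 | 1/2 |

The table agrees with the observation in [17] that the root is easier to estimate than the state noise. It also shows a trade-off: the Kalman predictor gives a shorter interval than $aY_n$, but that interval is harder to calibrate by a power of $n$.

## 6 Conclusions

Under assumptions 1) to 3), the noise level that governs deconvolution in a state space model is the interpolation error of the normal part of the residuals. It determines the minimax exponent for both densities and prediction intervals, and it can be small enough to restore the parametric rate. When $\kappa\le1$, our bounds leave a factor $n^{o(1)}$ undetermined. We have not treated non-normal measurement noise or characteristic functions with zeros, and the tuning sequences in algorithm 1 were chosen for the proofs rather than for small samples.

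## Appendix A. Proof of theorem 1

**Proof of lemma 1.** The matrix $S(z)$ is invertible on a closed annulus around $|z|=1$, also for nearby parameter values. On that annulus its inverse is analytic in $z$ and Lipschitz in the parameters. Cauchy's estimates give $\rho_0<1$ such that
$$
\|K_k\|\le C\rho_0^{|k|},\qquad\|K_k'-K_k\|\le C\rho_0^{|k|}\big(\|A'-A\|+\|P'-P\|+\|Q'-Q\|\big).\tag{8}
$$
Comparing coefficients in $S^{-1}S=I$ gives $\mathbf E\zeta_j\xi_l^T=H\mathbf 1_{j=l}$. Hence $\mathbf E\zeta_k\zeta_0^T=HK_{-k}^T=K_kH$. Joint normality now gives part 1.

For $k\neq0$, let $\rho_k$ be the maximum of $t^TK_kHs$ over $\|t\|_H=\|s\|_H=1$. It equals both the largest correlation in part 2 and the operator norm of $K_k^T$ for $\|\cdot\|_H$. If $\rho_k=1$, then $t^T\zeta_k=s^T\zeta_0$ almost surely for some $s\ne0$. Taking covariances with $\xi_0$ gives $s^TH=0$, which is impossible.

So each $\rho_k<1$, and (8) yields $\sup_{k\ne0}\rho_k^{1/|k|}<1$. Choose $\rho<1$ larger than both this supremum and $\rho_0$. Part 2 follows, and part 3 follows from (8) and $K_0'=I$. ∎

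We use the Efron–Stein inequality ([3], chapter 3). If $V$ is a square integrable function of independent variables, and $V^{(i)}$ results from replacing the $i$-th variable by an independent copy, then $\mathbf E|V-\mathbf EV|^2\le\frac12\sum_i\mathbf E|V-V^{(i)}|^2$. It extends to countably many variables by martingale convergence.

Let $\mathcal H_j=\sigma(\omega_i,J_i,\eta_i:i\le j)$, $C_k=\mathbf EZ_kZ_0^T$ and $\beta_n=\sum_{k=0}^2\|\widehat C_k-C_k\|$. Throughout, $n$ is large, with a threshold that does not depend on $F$. This suffices because our losses are bounded.

**Lemma 2.** *We have $\mathbf E\beta_n^2\le C/n$. There is an event $\mathcal G_n\in\mathcal H_m$ with $Prob(\mathcal G_n^c)\le Cn^{-1/2}$ on which $\beta_n\le n^{-1/5}$ and*
$$
\|\widehat A-A\|+\|\widehat P-P\|+\|\widehat D-D\|+\|\widehat N-N\|\le C\beta_n,\qquad\|\widehat Q-Q\|\le Cb_n^{\gamma-2}.
$$

**Proof.** Replacing $(\epsilon_i,\tau_i)$ leaves $Z_j$ unchanged for $j<i$, and changes it by at most $Ce^{-c(j-i)}$ in $L_4$ for $j\ge i$. So it changes $\widehat C_k$ by at most $Cn^{-1}e^{-c\max(-i,0)}$ in $L_2$, and $\widehat\varphi_Z(t)$ by at most $|t|$ times this bound. Summing over $i\le m$ gives $\mathbf E\beta_n^2\le C/n$ and $\mathbf E|\widehat\varphi_Z(t)-\varphi_Z(t)|^2\le C|t|^2/n$.

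Let $\mathcal G_n$ be the event that $\beta_n\le n^{-1/5}$ and $|\widehat\varphi_Z-\varphi_Z|\le n^{-1/5}$ at all points $b_n(e_k\pm e_l)$. By Chebyshev's inequality, $Prob(\mathcal G_n^c)\le Cb_n^2n^{-3/5}\le Cn^{-1/2}$.

The matrix $\Sigma_X=\mathbf EX_0X_0^T$ satisfies $I/L\preceq\Sigma_X\preceq CI$. Since $C_0=\Sigma_X+P$, $C_1=A\Sigma_X$ and $C_2=A^2\Sigma_X$, the first bound follows from assumption 3) and the local Lipschitz property of matrix inversion.

Finally, put $\Xi=P+\sum_{k\ge0}A^kQA^{kT}$. By assumption 2),
$$
\log|\varphi_Z(t)|=-\tfrac12t^T\Xi t+\sum_{k\ge0}\log|\varphi_J(A^{kT}t)|=-\tfrac12t^T\Xi t+O(|t|^\gamma).
$$
At the points used, $|\varphi_Z|\ge e^{-C\sqrt{\log n}}$, which is much larger than $n^{-1/5}$. Hence $\|\widehat\Xi-\Xi\|\le Cb_n^{\gamma-2}$ on $\mathcal G_n$. The bound for $\widehat Q$ follows because $Q=(\Xi-P)-A(\Xi-P)A^T$ and taking the positive semi-definite part does not increase Frobenius distances. ∎

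Since (5) is multiplicative, we work with relative errors. For $z\in\mathbf C$ put $\Lambda(z)=\min(1,|\mathrm{Log}\,z|)$, with $\Lambda(0)=1$. The principal logarithm has the least modulus among all logarithms, so
$$
\Lambda(zz')\le\Lambda(z)+\Lambda(z'),\qquad\Lambda(1/z)=\Lambda(z).
$$
Also $\Lambda(z)\le2|z-1|$ for all $z$, and $|z-1|\le2\Lambda(z)$ when $\Lambda(z)<1$.

Write $\|V\|_*^2=\mathbf E(|V|^2\mid\mathcal H_m)$ and
$$
\mathcal E(t)=\big\|\Lambda\big(\widehat\varphi_\epsilon(t)/\varphi_\epsilon(t)\big)\big\|_*,\qquad\Delta=n^{-1/2}+\beta_n(1+|X_m|).
$$
Lemma 2 and the Cauchy–Schwarz inequality give $\mathbf E\Delta\le Cn^{-1/2}$.

**Lemma 3.** *Fix $\delta>0$ and put $w(x)=xe^{(1+\delta)x^2/2}$. On $\mathcal G_n$ we have $\mathcal E(t)\le C\Delta\,w(\|t\|_H)$ for all $t$.*

**Proof.** Condition on $\mathcal H_m$, so that the $t_k$ are fixed. By lemmas 1 and 2, $\|t_k\|_H\le\rho^{|k|}\|t\|_H$.

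Let $\overline\psi(t)$ be $\widehat\psi(t)$ with $A$ in place of $\widehat A$ in the residuals, keeping the same $t_k$. It involves only $W_{m+2},\dots,W_{2m}$, which are independent of $\mathcal H_m$. Its conditional mean is
$$
\psi(t)=\exp\Big(-\frac12\sum_k\|t_k-A^Tt_{k-1}\|_P^2\Big)\prod_{|k|\le\ell(t)}\varphi_\epsilon(t_k).\tag{9}
$$
Replacing $(\epsilon_i,\tau_i)$ affects only $W_i$ and $W_{i+1}$. As $\sum_k|t_k|\le C|t|$, it changes $\overline\psi(t)$ by at most $C|t|/n$ in $\|\cdot\|_*$. Thus $\|\overline\psi(t)-\psi(t)\|_*\le C|t|n^{-1/2}$. Moreover $\|Z_j\|_*\le C(1+|X_m|)$ for $j>m$, so $\|\widehat\psi(t)-\overline\psi(t)\|_*\le C|t|\beta_n(1+|X_m|)$. Therefore
$$
\|\widehat\psi(t)-\psi(t)\|_*\le C\Delta|t|.\tag{10}
$$

Next, $W_j=J_j+\xi_j$ gives
$$
|\psi(t)|=\exp\Big(-\frac12\mathrm{Var}\sum_kt_k^T\xi_{-k}\Big)\prod_k|\varphi_J(t_k)|,
$$
where the variance is computed with the $t_k$ as constants. The product is at least $e^{-C|t|^\gamma}$. For $|t|\le1$ it follows that $|\psi(t)|\ge c$. For $|t|>1$, lemma 1.3 and $\ell\to\infty$ give $\sum_k|t_k-K_k^Tt|=o(1)|t|$ uniformly on $\mathcal G_n$. The variance is then $(1+o(1))\mathrm{Var}(t^T\zeta_0)=(1+o(1))\|t\|_H^2$. Since $\gamma<2$, in both cases
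$$
|\psi(t)|\ge c\exp\big(-\tfrac12(1+\delta)\|t\|_H^2\big).\tag{11}
$$

The quadratic forms in (5) and (9) differ by at most $C\beta_n|t|^2$. Solve (9) for $\varphi_\epsilon(t)$ and divide (5) by the result. The properties of $\Lambda$, together with (10) and (11), give
$$
\mathcal E(t)\le c_1\Delta\,w(\|t\|_H)+\sum_{0<|k|\le\ell(t)}\mathcal E(t_k)\tag{12}
$$
for a constant $c_1$.

To solve (12), let $s(x)$ be the supremum of $\mathcal E(t)/(\Delta w(\|t\|_H))$ over $0<\|t\|_H\le x$. The sum in (12) is empty for $|t|\le1$, so $s(x)\le c_1$ for small $x$. For $k\neq0$ we have $w(\rho^{|k|}x)\le\rho^{|k|}e^{-(1-\rho^2)x^2/2}w(x)$. With $x=\|t\|_H$ and $c_2=2\rho/(1-\rho)$, this gives
$$
\frac{\mathcal E(t)}{\Delta w(x)}\le c_1+c_2e^{-(1-\rho^2)x^2/2}s(\rho x).
$$
In particular $s(x)\le c_1+c_2s(\rho x)$. After finitely many iterations, $s(x)$ is bounded by a non-random constant that depends on $x$ but not on $n$ or $F$.

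Choose $x_1$ with $c_2e^{-(1-\rho^2)x_1^2/2}\le1/2$. For $x>x_1$ we obtain $s(x)\le\max(s(x_1),c_1+s(x)/2)$. Hence $s(x)\le\max(s(x_1),2c_1)$ for all $x$. ∎

**Proof of theorem 1.** Choose $\delta>0$ so small that $1-\delta>p(1+\delta)/\kappa$, and work on $\mathcal G_n$. Since $M-DMD^T=Q+N\succ0$, there is $0<\varrho<1$ with
$$
\|D^Tt\|_M\le\varrho\|t\|_M,\qquad\|\widehat D^Tt\|_M\le\varrho\|t\|_M.\tag{13}
$$
By telescoping, $\|\widehat D^k-D^k\|\le Ck\varrho^k\beta_n$.

Let $\varphi^\circ$ be $\widetilde\varphi_R$ with $\varphi_\epsilon$ in place of $\widehat\varphi_\epsilon$, and let $M^\circ$ be $\widehat M$ with $Q$ in place of $\widehat Q$. Then
$$
\varphi^\circ(t)=e^{-\|t\|_{M^\circ}^2/2}\prod_{k=0}^n\varphi_J(\widehat D^{kT}t),\qquad\varphi_R(t)=e^{-\|t\|_M^2/2}\prod_{k\ge0}\varphi_J(D^{kT}t).
$$
We have $\|M^\circ-M\|\le C(\beta_n+\varrho^n)$. Because $\varphi_J$ is Lipschitz and bounded by 1, the two products differ by at most $C(\beta_n+\varrho^n)|t|$. Hence
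$$
\|\varphi^\circ-\varphi_R\|_{L_2}\le C\Delta.\tag{14}
$$

By lemma 2, $\|\widehat M-M^\circ\|\le Cb_n^{\gamma-2}=o(\delta_n)$. Therefore
$$
(1-\delta)M\preceq(1-\delta_n)\widehat M\preceq M^\circ.
$$
So the disc in step 3 contains $\varphi^\circ(t)$ and has radius at most $e^{-(1-\delta)\|t\|_M^2/2}$. It follows that
$$
|\widehat\varphi_R(t)-\varphi^\circ(t)|\le2e^{-(1-\delta)\|t\|_M^2/2}\,\Lambda\big(\widetilde\varphi_R(t)/\varphi^\circ(t)\big).
$$
Indeed, if $\Lambda=1$ we use the diameter of the disc. Otherwise we use that projection onto the disc does not increase the distance to $\varphi^\circ(t)$.

By (4) and (13), $\|\widehat D^{kT}t\|_H\le\varrho^k\|t\|_M/\sqrt\kappa$. Lemma 3 then gives
$$
\big\|\Lambda\big(\widetilde\varphi_R(t)/\varphi^\circ(t)\big)\big\|_*\le\min\Big(1,\sum_{k=0}^n\mathcal E(\widehat D^{kT}t)\Big)\le\min\Big(1,C\Delta|t|e^{(1+\delta)\|t\|_M^2/(2\kappa)}\Big).
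$$
Using $\min(1,y)\le y^p$ and the choice of $\delta$, we get $\|\widehat\varphi_R(t)-\varphi^\circ(t)\|_*\le C\Delta^pe^{-c|t|^2}$.

Square this bound, integrate over $t$, and apply (14) and Plancherel's theorem. Taking real and positive parts does not increase the distance to $f_R$, so on $\mathcal G_n$
$$
\mathbf E\big(\|\widehat f_R-f_R\|_{L_2}\mid\mathcal H_m\big)\le C(\Delta^p+\Delta).
$$
The theorem follows from $\mathbf E\Delta\le Cn^{-1/2}$, Jensen's inequality and $Prob(\mathcal G_n^c)\le Cn^{-1/2}$. ∎

## Appendix B. Proof of theorem 2

We compare two distributions that differ at a high frequency, as in Fan [8]. The difficulty is to bound the distance between two hidden Markov processes. We do so by projecting each term of the score and bounding the variance of the sum, an idea familiar from Fisher information inequalities [1].

We need the maximal correlation theorem [12]. If $V,V'$ are jointly normal vectors and all correlations between their linear forms are at most $\rho'$, then $|\mathrm{Cov}(f(V),g(V'))|\le\rho'\sqrt{\mathrm{Var}f(V)\,\mathrm{Var}\,g(V')}$ for all square integrable $f,g$.

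**Step 1: the alternatives.** Let $\mu_1$ be the probability density proportional to $(1+|x|^2)^{-(d+5)/2}$. Let $0\le\chi\le1$ be smooth, even, non-zero and supported in the unit ball. Multiplying it by a small constant, we may assume $|\mathcal F^{-1}\chi|\le\mu_1/4$. For a large parameter $T$, put
$$
r=\exp(-T^{1+\gamma/2}),\qquad\lambda=r^5,\qquad\mu(x)=r^d\mu_1(rx).
$$
Let $\nu_0$ have mass $1-\lambda$ at the origin and density $\lambda\mu$ elsewhere. Then $\int|x|^4d\nu_0\le Cr$, so $F\star\nu_0\in\mathcal U(F,\varsigma)$ for large $T$. Constants in steps 1 to 4 do not depend on $T$.

Under any member of $\mathcal U(F,\varsigma)$, the vector $R$ is the sum of a $\mathcal N(0,M)$ vector and an independent vector with bounded second moment. So, uniformly over $\mathcal U(F,\varsigma)$, the density $f_R$ is bounded below on compact sets, $\Phi$ is Lipschitz, and the $1-\alpha$ quantile of $\Phi$ lies in a compact subset of $(0,\infty)$. Let $x_*$ be this quantile under $F\star\nu_0$.

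Choose $v$ with $\|v\|_H=1$ and $\|v\|_M^2=\kappa$. Then choose $t_*=Tv+O(1)$ such that every coordinate of $x_*t_*$ lies in $\pi/2+\pi\mathbf Z$. For a phase $\vartheta$ to be fixed in step 4, define
$$
g(x)=2r^d(\mathcal F^{-1}\chi)(rx)\cos(\vartheta-t_*^Tx),\qquad\mathcal Fg(t)=e^{i\vartheta}\chi\Big(\frac{t-t_*}r\Big)+e^{-i\vartheta}\chi\Big(\frac{t+t_*}r\Big).
$$
We have $|g|\le\mu/2$. Since $\mathcal Fg$ vanishes near 0, also $\int g=0$ and $\int xg=0$. Thus $\nu_\theta=\nu_0+\theta\lambda g\,dx$ is a centered probability measure for $0\le\theta\le1$, and $F\star\nu_\theta\in\mathcal U(F,\varsigma)$ for large $T$. A subscript $\theta$ refers to this distribution, and $\mathbf P_\theta$ is the resulting law of $(Y_1,\dots,Y_n)$.

**Step 2: one smoothed coordinate.** Let $p_H$ be the $\mathcal N(0,H)$ density, and put $\widetilde\chi(u)=\chi(u)\exp(-rt_*^THu-r^2\|u\|_H^2/2)$. Fourier inversion gives
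$$
g\star p_H(x)=2r^de^{-\|t_*\|_H^2/2}\,\Re\big[e^{i\vartheta-it_*^Tx}(\mathcal F^{-1}\widetilde\chi)(rx)\big].
$$
As $rT\le1$, each derivative of $\widetilde\chi$ is bounded uniformly in $T$. Integration by parts yields $|\mathcal F^{-1}\widetilde\chi|\le C\mu_1$. Also $\mu(x-y)\ge c\mu(x)$ for $|y|\le1$, so $\nu_\theta\star p_H\ge\frac\lambda2\mu\star p_H\ge c\lambda\mu$. Consequently
$$
h_\theta=\frac{\lambda\,g\star p_H}{\nu_\theta\star p_H}\quad\text{satisfies}\quad\sup|h_\theta|\le Ce^{-\|t_*\|_H^2/2}.\tag{15}
$$

**Step 3: the whole trajectory.** Realize the model by $W_j=J_j+U_j+\xi_j$ and $Z_j=\sum_{k\ge0}A^kW_{j-k}$, where $J_j\sim F$, $U_j\sim\nu_\theta$, and the three sequences are independent.

First replace $U_j$ by 0 for $j\le-n$. Given all state noises, this shifts the mean of the normal vector $(Z_1,\dots,Z_n)$, whose covariance matrix is block diagonal with blocks $P$. The expected length of the shift is at most $C\sum_{k\ge1}\sum_{j\le-n}\|A^{k-j}\|\le Ce^{-cn}$. So the law of the data changes by at most $Ce^{-cn}$ in total variation.

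In the modified model, let $0\le\Psi\le1$ be a function of the data. Then $\mathbf E_\theta\Psi$ is a polynomial in $\theta$, and
$$
\frac d{d\theta}\mathbf E_\theta\Psi=\sum_{-n<j\le n}\mathbf E_\theta\big[\Psi s_\theta(U_j)\big],\qquad s_\theta(u)=\frac{g(u)\mathbf 1_{u\ne0}}{\mu(u)+\theta g(u)}.
$$
Fix $j$ in this range. By (3),
$$
W_j=J_j+(U_j+\zeta_j)-\sum_{k\ne0}K_k\xi_{j-k}.
$$
Thus the data are a function of $U_j+\zeta_j$ and of the collection $\{(J_l)_{l\in\mathbf Z},(U_l,\xi_l)_{l\ne j}\}$. By lemma 1.1, this collection is independent of $(U_j,\zeta_j)$. We may therefore replace $s_\theta(U_j)$ by its conditional mean given $U_j+\zeta_j$, which is $h_\theta(U_j+\zeta_j)$. These variables have mean zero, so
$$
\Big|\frac d{d\theta}\mathbf E_\theta\Psi\Big|^2\le\mathrm{Var}\sum_{-n<j\le n}h_\theta(U_j+\zeta_j).
$$
Put $\overline h(z)=\int h_\theta(u+z)d\nu_\theta(u)$. For $j\ne l$, the covariance of the $j$-th and $l$-th terms equals $\mathrm{Cov}(\overline h(\zeta_j),\overline h(\zeta_l))$. By lemma 1.2 and the maximal correlation theorem, it is at most $\rho^{|j-l|}\sup|h_\theta|^2$. The variance is therefore at most $Cn\sup|h_\theta|^2$.

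Integrating in $\theta$, using (15), and returning to the unmodified model, we obtain
$$
\|\mathbf P_\theta-\mathbf P_0\|_{TV}\le C\theta\sqrt n\,e^{-\|t_*\|_H^2/2}+Ce^{-cn}.\tag{16}
$$

**Step 4: separation of the targets.** We have
$$
\varphi_{R,\theta}(t)=e^{-\|t\|_M^2/2}\prod_{k\ge0}\big[\varphi_J\cdot(\varphi_{\nu_0}+\theta\lambda\mathcal Fg)\big](D^{kT}t).
$$
For large $T$, $|\mathcal Fg|\le1$, and $\mathcal Fg$ is supported in the shell $\varrho^{1/2}\|t_*\|_M<\|t\|_M<\varrho^{-1/2}\|t_*\|_M$. By the first inequality in (13), an orbit $(D^{kT}t)_{k\ge0}$ meets this shell at most once. Hence
$$
|\varphi_{R,\theta}(t)-\varphi_{R,0}(t)|\le\theta\lambda e^{-\|t\|_M^2/2}\quad\text{for all }t.
$$
On the ellipsoid $E=\{\|t\|_M\le\varrho^{-1/2}\|t_*\|_M\}$, only the factor with $k=0$ can depend on $\theta$.

Let $\sigma(t)$ be the Fourier transform of the indicator of $[-x_*,x_*]^d$. It is the product of $2\sin(x_*y)/y$ over the coordinates $y$ of $t$. Define
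$$
\Theta(t)=\sigma(t)\,e^{-(\|t\|_M^2-\|t_*\|_M^2)/2}\,\varphi_J(t)\prod_{k\ge1}(\varphi_J\varphi_{\nu_0})(D^{kT}t).
$$
This function does not depend on $\vartheta$, and $\Theta(-t)=\overline{\Theta(t)}$. For $\theta>0$, Parseval's identity gives
$$
\frac{(2\pi)^d}{\theta\lambda}\big(\Phi_\theta(x_*)-\Phi_0(x_*)\big)=2e^{-\|t_*\|_M^2/2}\,\Re\!\int e^{i\vartheta}\chi\Big(\frac{t-t_*}r\Big)\Theta(t)dt+O\Big(\int_{E^c}e^{-\|t\|_M^2/2}dt\Big).\tag{17}
$$

The choice of $t_*$, assumption 2) and (6) give $|\Theta(t_*)|\ge cT^{-d}e^{-CT^\gamma}$. Both $\sigma$ and the product of characteristic functions in $\Theta$ are bounded and Lipschitz, uniformly in $T$. So for $|t-t_*|\le r$,
$$
|\Theta(t)-\Theta(t_*)|\le CTr=o(|\Theta(t_*)|),
$$
because $1+\gamma/2>\gamma$.

Choose $\vartheta$ such that $e^{i\vartheta}\Theta(t_*)>0$. The main term in (17) is then at least
$$
cr^d|\Theta(t_*)|e^{-\|t_*\|_M^2/2}\ge\exp(-\kappa T^2/2-o(T^2)).
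$$
The remainder is at most $\exp(-\kappa T^2/(2\varrho)+o(T^2))$, which is negligible. Since $\lambda=e^{-o(T^2)}$, for all large $T$ and all $0\le\theta\le1$,
$$
\Phi_\theta(x_*)-(1-\alpha)\ge\theta d_T,\qquad d_T=\exp(-\kappa T^2/2-o(T^2)),\tag{18}
$$
where $d_T$ does not depend on $\theta$.

**Step 5: conclusion.** By (18) and the Cauchy–Schwarz inequality, $\|f_{R,\theta}-f_{R,0}\|_{L_2}\ge c\theta d_T$. For any $x\in[0,\infty]$, the regularity noted in step 1 gives
$$
|\Phi_\theta(x)-\Phi_\theta(x_*)|\le C\min(1,|x-x_*|)\le C|\Phi_0(x)-(1-\alpha)|.
$$
With (18), this yields $|\Phi_\theta(x)-(1-\alpha)|+|\Phi_0(x)-(1-\alpha)|\ge c\theta d_T$.

So for either loss in theorem 2, every decision has losses under $0$ and $\theta$ that sum to at least $c\theta d_T$. The larger of the two risks is therefore at least $\frac c2\theta d_T(1-\|\mathbf P_\theta-\mathbf P_0\|_{TV})$.

If $p>\kappa$, take $\theta=1$ and $T^2=c_0\log n$ with $1<c_0<p/\kappa$. As $\|t_*\|_H^2=T^2+O(T)$, the bound (16) tends to 0, while $d_T\ge n^{-p/2}$ for large $n$.

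If $p=1$, fix a large $T$ and take $\theta=c'n^{-1/2}$, with $c'$ so small that (16) is eventually below $1/2$. ∎

## Appendix C. Proofs for results in section 4

**Proof of theorem 3.** We first show that, uniformly over $F\in\mathcal P(\gamma,L)$ and over half-widths $\widetilde x$ computed from $Y_1,\dots,Y_{2m}$,
$$
\Big|\mathrm{Err}(\widetilde x)-\mathbf E|\Phi(\widetilde x)-(1-\alpha)|\Big|\le Cn^{-1/2}.\tag{19}
$$
Let $\widehat R=X_{n+1}-\widehat X_{n+1}$, and let $R_n$ be the root (7). Obtain $R'$ from $R_n$ by replacing all noises with index at most $2m$ by independent copies. Then $R'$ is independent of $\mathcal H_{2m}$, so $Prob(\|R'\|_\infty\le\widetilde x\mid\mathcal H_{2m})=\Phi(\widetilde x)$. Also $\mathbf E|R'-R_n|\le Ce^{-cn}$.

On $\mathcal G_n$ we have $\|\widehat D^k\widehat G-D^kG\|\le C(k+1)\varrho^k\beta_n$. Since $\mathbf E\beta_n|Y_j|\le Cn^{-1/2}$, it follows that $\mathbf E|\widehat R-R'|\mathbf 1_{\mathcal G_n}\le Cn^{-1/2}$.

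Now write
$$
\widehat R=\omega_{n+1}-\widehat G\eta_n+\widehat u,\qquad R'=\omega_{n+1}-G\eta_n+u'.
$$
The quantities $\widehat u,u',\widehat G,\widetilde x$ do not involve $(\omega_{n+1},\eta_n)$, and $\mathbf E|\widehat u-u'|\mathbf 1_{\mathcal G_n}\le Cn^{-1/2}$. Given all other noises and the copies, $\widehat R$ and $R'$ are normal. Their means are $\widehat u$ and $u'$, and their covariance matrices are $Q+\widehat G\Pi\widehat G^T$ and $Q+N\succ0$.

By Pinsker's inequality, on $\mathcal G_n$ these two normal distributions are within $C(\beta_n+|\widehat u-u'|)$ in total variation. Together with lemma 2, this gives
$$
\mathbf E\big|Prob(\|\widehat R\|_\infty\le\widetilde x\mid\mathcal H_{2m})-\Phi(\widetilde x)\big|\le Cn^{-1/2}.
$$
Conditioning on $Y_1,\dots,Y_{2m}$ proves (19). Part 2 follows from theorem 2 and (19), applied with a larger $L$, because $p<1$.

For part 1, Chebyshev's inequality gives $x_0$ with $\Phi(x_0)\ge1-\alpha/2$ for all $F\in\mathcal P(\gamma,L)$. Put $\varepsilon=(2x_0)^{d/2}\|\widehat f_R-f_R\|_{L_2}$. On $[0,x_0]$, the continuous function $x\mapsto\int_{\|y\|_\infty\le x}\widehat f_R(y)dy$ is within $\varepsilon$ of $\Phi$.

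If $\varepsilon\le\alpha/2$, then $\widehat x\le x_0$ and this function equals $1-\alpha$ at $\widehat x$, so $|\Phi(\widehat x)-(1-\alpha)|\le\varepsilon$. In all cases, therefore, $|\Phi(\widehat x)-(1-\alpha)|\le\min(1,2\varepsilon/\alpha)$. Theorem 1 and (19) complete the proof. ∎

**Proof of corollary 1.** Here $D=0$ and $N=APA^T\succ0$, so assumption 3) holds and $M=Q+APA^T$. The statements on calibration follow from theorem 3.

If $d=1$, then $S(e^{iu})=P(1+a^2+q-2a\cos u)$, and (3) gives $H=P\sqrt{(1+a^2+q)^2-4a^2}$. The threshold follows from $M^2-H^2=P^2(2a^2-2q-1)$.

If $Q=0$, then $S(z)^{-1}=(I-A^Tz)^{-1}P^{-1}(I-Az^{-1})^{-1}$. Its constant coefficient is $\sum_{k\ge0}A^{kT}P^{-1}A^k=\mathcal O$. Since $A^T\mathcal OA=\mathcal O-P^{-1}$,
$$
\kappa=\lambda_{\min}(\mathcal OAPA^T)=\lambda_{\min}(PA^T\mathcal OA)=\lambda_{\min}(P\mathcal O)-1.
$$
This exceeds 1 exactly when $\mathcal O\succ2P^{-1}=2B^T\Pi^{-1}B$. ∎
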